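# Near-Optimal Bin Packing from a Ranking of the Pieces and Yes-or-No Tests

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Suppose that the $n$ pieces of a bin-packing instance are listed in order of size, that the sizes are hidden, and that we may only test whether a chosen set of pieces fits in a bin. We show that $n^{O(\log n)}$ tests, and as much time, suffice to find a packing in $OPT+O(\log OPT)$ bins. Conversely, for every fixed $\delta\in(0,1)$, even a randomized algorithm needs $n^{\Omega(\log n)}$ tests to reach $OPT+n^{1-\delta}$. If computation is unrestricted, $n^{O(\log^2 n)}$ tests suffice for $OPT+1$, whereas an optimal packing requires $2^{\Omega(n)}$.

The upper bounds come from a structure theorem for ordinary bin packing. Call a set of consecutive pieces in the sorted list a *run*. Every instance has a packing in $OPT+1$ bins with $O(\log^2 OPT)$ runs in each bin. It also has a packing in $OPT+O(\log OPT)$ bins with $O(\log OPT)$ runs in each bin, and this one can be found in polynomial time when the sizes are known. None of the bounds on runs or tests depends on the precision of the sizes.

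## 2. Introduction

An instance $I$ consists of pieces with rational sizes $1\ge s_1\ge\dots\ge s_n>0$. We identify a piece with its *rank* $i$. A set of pieces *fits* if its total size is at most 1, and $OPT(I)$ is the least number of fitting sets that partition the pieces. We write $SIZE(I)$ for $\sum_i s_i$. Logarithms are to base 2, and $\log OPT$ stands for $\log(OPT(I)+1)$.

After the approximation scheme of Fernandez de la Vega and Lueker [8], Karmarkar and Karp [12] obtained a scheme polynomial in both $n$ and $1/\varepsilon$, and a polynomial-time algorithm with additive error $O(\log^2 OPT)$. Rothvoss [16] and Hoberg and Rothvoss [9] reduced the error to $O(\log OPT)$. Recent preprints show that every constant error is NP-hard to achieve [15], and that the underlying linear program has unbounded additive gap [4, 15, 17].

The algorithms of [12] use the sizes in two very different ways. Grouping needs only their order and rough magnitude. Solving the linear program needs a dynamic program which adds sizes and compares the sums exactly. We ask how much of this information is necessary. In the *ranked model*, an algorithm is given the order of the pieces. It learns nothing else except through *tests*, each of which names a set of pieces and reports whether it fits. A piece cannot occur twice in a test.

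Earlier results suggest an exponential answer. Grouping followed by exhaustive testing takes a number of tests exponential in $1/\varepsilon$. For the 0-1 knapsack problem with a hidden constraint, Messana, Chen, Lodi and Ceselli [14] proved that $\Omega(n^{1/\varepsilon})$ tests are necessary. Polynomially many queries suffice if arbitrary sets may also be weighed against each other, by work of Kane, Lovett and Moran [11], but tests provide no such comparison.

The true answer is quasi-polynomial, because near-optimal packings can be built from very simple bins. A *run* is a set of consecutive ranks, and a bin *has $r$ runs* if it is a union of at most $r$ runs. The best packing with one run per bin is the Next Fit Decreasing packing, whose asymptotic ratio is $1.691\ldots$ [1]. We prove the following, for $0<\varepsilon\le\frac12$ and integers $h\ge1$.

(1) Every instance has a packing in $(1+\varepsilon)OPT(I)+O(\log\frac1\varepsilon)$ bins with $O(\log\frac1\varepsilon)$ runs per bin. Given the sizes, it can be found in time polynomial in the input length and $1/\varepsilon$. As $r$ grows, the worst-case asymptotic cost of allowing only $r$ runs per bin is a factor $1+2^{-\Theta(r)}$.

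(2) Every instance has a packing in $OPT(I)+h$ bins with $O(\log OPT+\frac1h\log^2 OPT)$ runs per bin. An optimal packing may need $\Omega(n)$ runs in one bin.

(3) In the ranked model, a deterministic algorithm finds a packing in $(1+\varepsilon)OPT(I)+O(\log\frac1\varepsilon)$ bins with $O(n)+2^{O(\log^2(1/\varepsilon))}$ tests, in time polynomial in this bound. In particular, error $O(\log OPT)$ takes $O(n)+2^{O(\log^2 OPT)}$ tests.

(4) In the ranked model with unrestricted computation, error 1 takes $O(n)+2^{O(\log^3 OPT)}$ tests.

(5) In the ranked model, adaptive randomized algorithms need $2^{\Omega(\log^2(1/\varepsilon))}$ tests for asymptotic ratio $1+\varepsilon$. They need $n^{\Omega(\log n)}$ tests for error $n^{1-\delta}$ with $\delta$ fixed, and $2^{\Omega(n)}$ tests for error 0. Without the ranking, asymptotic ratio $1+\varepsilon$ needs $2^{\Omega(1/\varepsilon)}$ tests.

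Thus the number of tests in the ranked model is $n^{\Theta(\log n)}$ for every error from a suitable multiple of $\log n$ up to $n^{1-\delta}$. For constant positive error we do not determine the exponent, which lies between $\Omega(\log n)$ and $O(\log^2 n)$.

The closest structural result we know is due to Jansen, Klein and Verschae [10]. For integer sizes and bin capacity $C$, they obtain an optimal packing in which each configuration with more than $\log(C+1)$ distinct sizes is used at most once. Their proof applies the pigeonhole exchange of Eisenbrand and Shmonin [7] to sizes; see also [13] on sparse approximation in semigroups. We apply that exchange to the integer *prices* in the dynamic program of [12], which removes the dependence on $C$. We then round in a way that keeps every bin simple.

## 3. Fractional Packings and Plans

A *configuration* is a vector $a$ of $n$ nonnegative integers whose *size* $s\cdot a$ is at most 1. A *fractional packing* consists of configurations $a^j$ with multiplicities $x_j\ge0$ such that $\sum_jx_ja^j_i\ge1$ for every $i$. Its cost is $\sum_jx_j$, and the least cost is $LIN(I)$. This is the linear program of [12] with each piece treated as its own type.

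We use two standard facts. First, if $NF(I)$ is the number of bins used by Next Fit, then
$$SIZE(I)\le LIN(I)\le OPT(I)\le NF(I)\le 2\,SIZE(I)+1 .$$
Second, by Theorem 1 of [12], a fractional packing with at most $n$ configurations and cost at most $LIN(I)+1$ can be computed in polynomial time.

A *slot* is a pair $(i,c)$, where the *index* $i$ is a rank and the *capacity* $c$ is a positive integer. Its size is $c\,s_i$. A *plan* is a multiset of slots, and its size is the sum of their sizes. A family of plans *covers* $I$ if, for every rank $i$, its slots of index at most $i$ have total capacity at least $i$.

**Example** Let the sizes be $0.5,\,0.4,\,0.3,\,0.3,\,0.25,\,0.2$. The plans $\{(1,1),(5,2)\}$ and $\{(2,1),(3,2)\}$ have size 1 and cover the instance. They yield the bins $\{1,5,6\}$ and $\{2,3,4\}$.

**Lemma 1** Given a covering family, the pieces can be distributed among its plans so that a plan with $r$ slots receives a set with $r$ runs, whose size is at most that of the plan.

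**Proof** Order all slots by nondecreasing index. Deal out the pieces in order of rank, filling each slot to capacity before starting the next. Each slot receives a run, possibly empty. By the covering condition, piece $i$ lands in a slot of index $i'\le i$, and $s_i\le s_{i'}$. ∎

**Lemma 2** Consider a set of objects and a set of places, each with a size, and an integer $\Delta\ge0$. Suppose that for every $\tau$ the objects of size at least $\tau$ outnumber the places of size at least $\tau$ by at most $\Delta$. Then all but at most $\Delta$ objects can be assigned to distinct places at least as large as themselves.

**Proof** Assign the $(\Delta+k)$th largest object to the $k$th largest place. Taking $\tau$ to be the size of that object shows that the place exists and is large enough. ∎

All our upper bounds rest on the following theorem, which is proved in Section 7.

**Theorem 1** For each integer $N\ge2$ there are positive integers $R,E=O(\log N)$ with the following property. Let $I$ have at most $N$ pieces, each of size at least $1/N$, and let $0<\eta\le1$. Suppose we are given a fractional packing of cost at most $N$ that uses at most $N$ configurations, each of size at most $\eta$. Let $X(\tau)$ be the total multiplicity of its configurations of size at least $\tau$. Then $I$ is covered by a family of plans such that

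(a) each plan has size at most $\eta$ and at most $4R$ slots;

(b) for every $\tau\ge0$, at most $X(\tau)+E$ plans have size at least $\tau$.

The family can be computed deterministically in time polynomial in $N$ and the input length.

## 4. Small Pieces and Sampling

The two reductions in this section are versions of techniques from [8] and [12]. We need to check that they preserve runs and can be carried out in the ranked model. Empty bins are always discarded.

**Lemma 3** Let $D\ge2$. Suppose that the pieces up to some rank are packed in $A$ bins and that all later pieces have size at most $1/D$. With at most $2n$ tests, and adding at most one run to each bin, the packing can be completed in $B$ bins, where
$$B=A\qquad\text{or}\qquad B<1+\frac{D}{D-1}\,SIZE(I).$$
If $D\ge SIZE(I)+1$, then $B\le\max(A,\,OPT(I)+1)$.

**Proof** Visit the bins in turn, opening new ones when the old ones are exhausted. Add the remaining pieces in order of rank, and close the current bin when the next piece does not fit. Every test places a piece or closes a bin.

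If a new bin is opened, every bin except the last has size greater than $1-1/D$. This gives the displayed bound. When $D\ge SIZE(I)+1$, that bound implies $B<SIZE(I)+2\le OPT(I)+2$. ∎

For a positive integer $K$, let $I^K$ be the instance formed by the pieces of ranks $K,2K,3K,\dots$.

**Lemma 4**

(a) $LIN(I^K)\le LIN(I)/K$.

(b) A packing of $I^K$ in $B$ bins yields, without tests, a packing of $I$ in at most $KB+K-1$ bins.

(c) If $B$ plans cover $I^K$, then $K$ copies of each, together with $K-1$ copies of the plan $\{(1,1)\}$, cover $I$.

**Proof** (a) In a fractional packing of $I$, replace each of the pieces $(j-1)K+1,\dots,jK$ by piece $jK$, and delete the pieces of an incomplete last group. No configuration grows, and each piece of $I^K$ is covered $K$ times. Divide the multiplicities by $K$.

(b) For $c=0,\dots,K-1$, copy the packing with piece $jK$ replaced by piece $jK+c$, or omitted if there is no such piece. Pack the first $K-1$ pieces singly.

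(c) Index $j$ in $I^K$ becomes index $jK$ in $I$. The slots of index at most $i$ then have capacity at least $K\lfloor i/K\rfloor+K-1\ge i$. ∎

## 5. The Algorithms

The first two algorithms know the sizes, and establish the structure theorems. The last two work in the ranked model. Throughout, $S$ is an integer with
$$SIZE(I)+1\le S\le 2\,SIZE(I)+2 .$$
We take $S=NF(I)+1$, which can be found with $n$ tests. When an accuracy $0<\varepsilon\le\frac12$ is given, we put $D=\lceil c_0/\varepsilon^2\rceil$ for a sufficiently large constant $c_0$, and $K=\lceil S/D\rceil$. Since $K\le 2\,LIN(I)/D+2$, each error term of the form $O(K\log D)$ below is at most
$$\varepsilon\,LIN(I)+O(\log\tfrac1\varepsilon).\tag{$*$}$$
Steps that would act on an empty instance are skipped.

**ALGORITHM 1**

1. Let $G$ consist of the pieces of size greater than $1/D$, and let $J=G^K$.
2. Compute a fractional packing of $J$ with cost at most $LIN(J)+1$ and at most $|J|$ configurations.
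3. Apply Theorem 1 with $N=2D^2$ and $\eta=1$.
4. Obtain plans covering $G$ by Lemma 4(c), and fill them by Lemma 1.
5. Insert the remaining pieces by Lemma 3.

**Theorem 2** ALGORITHM 1 uses at most $(1+\varepsilon)LIN(I)+O(\log\frac1\varepsilon)$ bins, each with $O(\log\frac1\varepsilon)$ runs. Its time is polynomial in the input length and $1/\varepsilon$.

**Proof** We have $|G|\le DS$, so $|J|\le D^2$ and the hypotheses of Theorem 1 hold. Taking $\tau=0$ in that theorem, Step 3 gives at most $LIN(J)+1+E$ plans. By Lemma 4, Step 4 gives at most $LIN(I)+K(E+2)$ bins, each with $4R=O(\log D)$ runs. The error is bounded by $(*)$.

Step 5 adds at most one run per bin. If it opens a bin, the total is below $(1+2/D)SIZE(I)+1$. ∎

With $\varepsilon=1/S$ we obtain $LIN(I)+O(\log OPT)$ bins, each with $O(\log OPT)$ runs.

To get a smaller error we start from an optimal packing and apply Theorem 1 to small parts of its bins. The next algorithm has a positive integer parameter $h$. It serves only as an existence proof.

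**ALGORITHM 2**

1. Take an optimal packing of the pieces of size greater than $1/S$.
2. Let $N=S^2$, take $R$ and $E$ from Theorem 1, and put $k=\lceil E/h\rceil$ and $\eta=1/k$. Let $J$ consist of the pieces with size in $(1/S,\eta]$.
3. Within each bin, use Next Fit to split the pieces of $J$ into at most $2k+1$ *parts* of size at most $\eta$.
4. Apply Theorem 1 to $J$, regarding each part as a configuration of multiplicity 1.
5. By Lemma 2, assign all but at most $E$ plans to distinct parts at least as large as themselves. Remove all parts from the bins, and put each assigned plan in the place of its part. Put the other plans in new bins, $k$ to a bin.
6. Fill the plans by Lemma 1. Insert the pieces of size at most $1/S$ by Lemma 3.

**Theorem 3** Every instance has a packing in at most $OPT(I)+h$ bins, each with $O(\log OPT+\frac1h\log^2OPT)$ runs.

**Proof** The instance $J$ has at most $S^2$ pieces, and hence at most $S^2$ parts. So Theorem 1 applies, and its conclusion (b) is the hypothesis of Lemma 2. Step 5 overfills no bin and opens at most $\lceil E/k\rceil\le h$ new ones. By the last assertion of Lemma 3, the final packing has at most $OPT(I)+h$ bins.

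The pieces of $J$ form an interval of ranks, so runs of $J$ are runs of $I$. A bin contains at most $k$ pieces larger than $\eta$, at most $2k+1$ plans, and one run of small pieces. It therefore has $k+4R(2k+1)+1=O(k\log S)$ runs. ∎

We now hide the sizes. The next algorithm tests all sets with few runs in a sample, invents sizes that explain the answers, and packs the invented instance.

**ALGORITHM 3**

1. Let $G$ consist of the first $\min(n,DS)$ pieces, and let $J=G^K$. Then $m=|J|\le D^2$.
2. By Theorem 2, fix integers $\rho,\lambda=O(\log D)$ with this property: on any instance $J'$ with at most $D^2$ pieces, ALGORITHM 1 with accuracy $1/D^2$ uses at most $LIN(J')+\lambda$ bins, each with $\rho$ runs.
3. Test every subset of $J$ that has $\rho$ runs in the ranking of $J$.
4. By linear programming, maximize $\mu$ subject to $1\ge s'_1\ge\dots\ge s'_m\ge\mu$ and the following constraints. Each set that passed its test has $s'$-size at most 1. Each set that failed has $s'$-size at least $1+\mu$.
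5. Run ALGORITHM 1 with accuracy $1/D^2$ on the instance $J'$ with sizes $s'$. Use the resulting partition as a packing of $J$.
6. Extend it to $G$ by Lemma 4(b), and to $I$ by Lemma 3.

**Theorem 4** ALGORITHM 3 produces a valid packing in at most $(1+\varepsilon)LIN(I)+O(\log\frac1\varepsilon)$ bins. It makes $O(n)+2^{O(\log^2(1/\varepsilon))}$ tests, and its time is polynomial in this bound.

**Proof** The true sizes satisfy the constraints of Step 4 with some $\mu>0$. So the optimum is positive, and a set with $\rho$ runs fits in $J'$ exactly when it fits in $J$.

We use this equivalence in both directions. The bins of Step 5 have $\rho$ runs and fit in $J'$, so they fit in $J$. Conversely, $J$ has a packing in at most $LIN(J)+\lambda$ bins with $\rho$ runs each, and this is also a packing of $J'$. Hence $LIN(J')\le LIN(J)+\lambda$, and Step 5 uses at most $LIN(J)+2\lambda$ bins.

By Lemma 4, $G$ is packed in at most $LIN(I)+K(2\lambda+1)$ bins. Each piece outside $G$ has size at most $SIZE(I)/(DS)<1/D$. Lemma 3 and $(*)$ now give the bound on bins.

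Step 3 makes at most $(D^2+1)^{2\rho}$ tests, and the rest of the algorithm makes $O(n)$. The linear program has one row per test of Step 3, a further $m+1$ rows, and coefficients in $\{0,\pm1\}$. The time bound follows. ∎

Taking $\varepsilon=1/S$ gives $OPT(I)+O(\log OPT)$ bins with $O(n)+2^{O(\log^2OPT)}$ tests.

**ALGORITHM 4**

1. Let $J$ consist of the first $\min(n,S^2)$ pieces. Let $\rho$ be the bound on runs in Theorem 3 for error $h$ and optimum at most $S$.
2. Test every subset of $J$ with $\rho$ runs.
3. By exhaustive search, partition $J$ into as few sets as possible that passed their tests.
4. Insert the remaining pieces by Lemma 3, with $S$ in the role of $D$.

**Theorem 5** ALGORITHM 4 uses at most $OPT(I)+h$ bins and makes $O(n)+2^{O(\log^2OPT+\frac1h\log^3OPT)}$ tests.

**Proof** By Theorem 3, Step 3 finds at most $OPT(J)+h$ sets. The remaining pieces have size below $1/S$, so Lemma 3 applies. Step 2 makes at most $(S^2+1)^{2\rho}$ tests. ∎

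## 6. Lower Bounds

All the lower bounds use one construction. Give the pieces integer *weights* $1\le w_i\le W-1$, with total $Z$. For a hidden set $H$ of pieces, let $I_H$ be the instance with
$$s_i=\frac{w_i}{W}\quad(i\in H),\qquad s_i=\frac{w_i+\frac1{2n}}{W}\quad(i\notin H).$$
Call a set *full* if it has weight $W$ and is contained in $H$. A set fits exactly when it is full or has weight below $W$. Therefore any packing in fewer than $Z/(W-1)$ bins contains a full bin.

If $H$ never separates two pieces of equal weight, then listing the pieces by nonincreasing weight is a correct ranking that does not depend on $H$.

**Lemma 5** Let $H$ be random, and suppose that each fixed set is full with probability at most $\pi$. Consider a randomized algorithm whose input does not depend on $H$ and which makes at most $q$ tests. It outputs a valid packing of $I_H$ in fewer than $Z/(W-1)$ bins with probability at most $(q+1)\pi$.

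**Proof** Fix the random choices of the algorithm. Simulate it for at most $q$ tests, answering yes exactly when the weight is below $W$. Record the tested sets. If the simulation outputs a partition containing a set of weight $W$, record one such set as well.

At most $q+1$ sets are recorded, and they do not depend on $H$. If none is full, the real execution agrees with the simulation. Its output is then either invalid or has all bin weights below $W$. ∎

Below, an algorithm *achieves* a bound if on every instance it outputs a valid packing within that bound with probability at least $\frac12$. Tests are counted in the worst case.

**Theorem 6** In the ranked model:

(a) For all sufficiently small $\varepsilon$ and all $f\ge0$, achieving $(1+\varepsilon)OPT(I)+f$ requires $2^{\Omega(\log^2(1/\varepsilon))}$ tests, even on instances with $O((f+1)/\varepsilon^2)$ pieces.

(b) For fixed $\delta\in(0,1)$, achieving $OPT(I)+n^{1-\delta}$ requires $n^{\Omega(\log n)}$ tests for infinitely many $n$.

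Moreover, for each $r\ge1$ there are instances with arbitrarily large optimum on which every packing with $r$ runs per bin uses more than $(1+2^{-10r-5})OPT(I)$ bins.

**Proof** Fix integers $k\ge2$ and $K\ge1$, and put $M=2^k$ and $U=kM$. Among the tuples $(j_0,\dots,j_{k-1})\in\{0,\dots,M-1\}^k$, at least $M^k/U$ share the same sum $\sigma<U$. Let
$$W=\big((k+1)2^k-1\big)U+\sigma,\qquad B=kMK .$$
For $0\le g<k$ and $0\le j<M$, create $K$ pieces of *type* $(g,j)$ and weight $(2^k+2^g)U+j$. These $B$ pieces each have weight below $W$. Add pieces of weight 1 until $Z=B(W-1)+K$.

Choose a tuple with sum $\sigma$ uniformly at random, and let $H$ consist of all pieces of the types $(g,j_g)$. We make three observations.

(i) $OPT(I_H)\le B$. One piece of each type in $H$ makes a full bin, so $H$ fills $K$ bins. Put the other typed pieces singly into $B-K$ further bins. The unit pieces bring each of these bins to weight exactly $W-1$.

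(ii) Since $kMW\le k^2(k+1)8^k\le2^{5k}$,
$$\frac Z{W-1}=B+\frac K{W-1}>(1+2^{-5k})B,\qquad K\le n\le BW\le2^{5k}K .$$

(iii) A full set contains exactly one piece for each $g$. Indeed, it has no unit pieces, and it has at most $k$ pieces because $W<(k+1)2^kU$. Its values of $j$ therefore sum to less than $U$. Division by $U$ shows that its terms $2^k+2^g$ sum to $(k+1)2^k-1$, and so $\sum2^g\equiv-1\pmod{2^k}$. A sum of at most $k$ powers of two has $k$ trailing binary ones only if the powers are $2^0,\dots,2^{k-1}$.

By (iii), a full set determines the hidden tuple, so Lemma 5 applies with $\pi=U/M^k=k\,2^{-k(k-1)}$. Using fewer than $Z/(W-1)$ bins with probability $\frac12$ thus takes at least $2^{k(k-1)}/(2k)-1$ tests.

For (a), take $k=\lfloor\frac15\log\frac1{2\varepsilon}\rfloor$ and $K=\lceil(f+1)/\varepsilon\rceil$. Then
$$(1+\varepsilon)OPT(I_H)+f\le(1+2\varepsilon)B<Z/(W-1).$$

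For (b), take $K=\lceil2^{10k/\delta}\rceil$. Then $K/(W-1)>2^{-10k}n\ge n^{1-\delta}$, and $\log n=O(k/\delta)$.

For the last assertion, take $k=2r+1$ and let $K$ grow. The pieces with a given $g$ form an interval of at least two ranks. By (iii), a run in a full bin therefore has at most two pieces, and a full bin needs more than $r$ runs. Now apply (i) and (ii). ∎

Part (a) excludes from the ranked model any scheme whose number of tests is polynomial in $n$ and $1/\varepsilon$ and whose additive term is polynomial in $1/\varepsilon$. So the guarantee of [12] cannot be obtained from the ranking and tests alone.

The next theorem shows that both the extra bin and the ranking are needed for our upper bounds.

**Theorem 7**

(a) For $n\equiv1\pmod4$, achieving $OPT(I)$ in the ranked model requires $2^{\Omega(n)}$ tests. There are instances with optimum 2 in which every optimal packing has a bin that needs at least $(n-1)/4$ runs.

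(b) If no ranking is given, achieving $(1+\varepsilon)OPT(I)+f(\varepsilon)$ requires $2^{\Omega(1/\varepsilon)}$ tests, for any function $f$.

**Proof** (a) Let $n\ge5$, use the weights $1,\dots,n$, and define $W$ by $Z=2W-1$. Thus $W=n\frac{n-1}4+\frac{n+1}2$. Consider the $\frac{n-1}2$ disjoint blocks of weights $\{n\}$ and $\{i,n-i\}$ for $1\le i\le\frac{n-3}2$. Each has total weight $n$.

Let $H$ consist of the piece of weight $\frac{n+1}2$ and a random half of the blocks. Then $H$ and its complement both fit, $2<Z/(W-1)$, and $H$ is the only full set. Lemma 5 applies with $\pi=\binom{(n-1)/2}{(n-1)/4}^{-1}$. If we choose the blocks $\{i,n-i\}$ with $i$ odd, then $H$ needs at least $\frac{n-1}4$ runs.

(b) Take $n=2k(k-1)K$ pieces of weight 1, let $W=k\ge2$, and let $H$ be a random half of the pieces. Then $OPT(I_H)\le(2k-1)K$, while $Z/(W-1)=2kK$. Lemma 5 applies with $\pi=2^{-k}$. Choose $k=\lfloor\frac1{4\varepsilon}\rfloor$ and $K>2f(\varepsilon)$. ∎

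## 7. A Thinning and Rounding Algorithm

It remains to prove Theorem 1. We first replace each configuration by an average of configurations that can be written with few slots. We then round the multiplicities, increasing the bound on slots per plan by only a constant factor. Put $R=\lceil7\log N\rceil$.

### Thin Configurations

**Lemma 6** Let $a$ be a configuration, let $p$ be a vector of nonnegative integer prices, and let $P=p\cdot a$. In time polynomial in $P$ and the input length we can find a configuration $b$ with
$$p\cdot b=P,\qquad s\cdot b\le s\cdot a,\qquad\prod_i(b_i+1)\le P+1 .$$

**Proof** Order integer vectors by size, breaking ties lexicographically. This total order is invariant under translation. Let $b$ be the first nonnegative integer vector of price exactly $P$ that is supported on $\{i:p_i>0\}$. The restriction of $a$ to that set is a candidate, so $s\cdot b\le s\cdot a$.

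The vector $b$ is computed by dynamic programming over prices, as in [12]. The first vector of price $k>0$ is obtained by adding a unit vector $e_i$ to the first vector of price $k-p_i$, for the best choice of $i$.

There are $\prod_i(b_i+1)$ integer vectors $v$ with $0\le v\le b$, and their prices lie in $\{0,\dots,P\}$. If two distinct ones $v,v'$ had the same price, then $b+v-v'$ and $b-v+v'$ would both be candidates. One of them would precede $b$, a contradiction. ∎

The next lemma turns this statement about prices into one about averages, by the approachability argument of Blackwell [2].

**Lemma 7** Suppose all sizes are at least $1/N$, and let $T=2N^6$. Given a configuration $a$, we can compute configurations $b^1,\dots,b^T$ in time polynomial in $N$ and the input length, such that
$$s\cdot b^t\le s\cdot a,\qquad\sum_i\log(b^t_i+1)\le R,\qquad\frac1T\sum_tb^t_i\ge a_i-\frac1{N^2}\quad\text{for all }i .$$

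**Proof** Let $z^0=0$. At step $t$, let $p^{t-1}$ be the coordinatewise positive part of the integer vector $z^{t-1}$. Obtain $b^t$ from Lemma 6 with prices $p^{t-1}$, and put $z^t=z^{t-1}+a-b^t$.

A configuration has coordinate sum at most $N$, so $\|a-b^t\|^2\le2N^2$ in the Euclidean norm. We also have $z^t\le p^{t-1}+a-b^t$ and $p^{t-1}\cdot(a-b^t)=0$. Hence
$$\|p^t\|^2\le\|p^{t-1}+a-b^t\|^2\le\|p^{t-1}\|^2+2N^2 .$$
It follows that $\|p^t\|\le2N^4$ for all $t\le T$. Every price $P$ that occurs is therefore at most $2N^5$, and $\log(2N^5+1)\le R$. Finally, $z^T_i/T\le2N^4/T=N^{-2}$. ∎

Apply Lemma 7 to each configuration $a^j$ of the given fractional packing, and give each result multiplicity $x_j/T$. Turn each resulting vector $b$ into a plan by creating a slot $(i,2^\ell)$ for each power $2^\ell$ in the binary expansion of $b_i$. The number of such powers is at most $\log(b_i+1)$, so the plan has at most $R$ slots.

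Discard empty plans and add the plan $\{(1,1)\}$ with multiplicity 1. Its size is at most $\eta$, because some $a^j$ contains piece 1. We now have $N^{O(1)}$ plans, with multiplicities, satisfying the following.

(i) Each plan has size at most $\eta$ and at most $R$ slots. Every capacity is a power of two not exceeding $N$.

(ii) The plans of size at least $\tau$ have total multiplicity at most $X(\tau)+1$.

(iii) Counted with multiplicities, the slots of index at most $i$ have capacity at least $i(1-1/N)+1\ge i$.

### Rounding Along Lists

The following lemma is the halving argument behind Bohus's bound on the discrepancy of permutations [3]. Eisenbrand, Pálvölgyi and Rothvoss [6] connected such bounds with bin packing.

**Lemma 8** Let $V$ variables have nonnegative rational values. Suppose we are given ordered lists whose entries are variables with signs, and that each variable occurs in at most four entries altogether. In polynomial time, each variable can be rounded up or down so that the signed sum of every initial segment of every list changes by at most $\Delta=7(\lfloor\log V\rfloor+1)$.

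**Proof** Keep each variable between the floor and ceiling of its original value, and never alter an integral variable. Suppose $F$ variables are nonintegral, and call their entries *live*. Cut the live entries of each list into consecutive groups of eight, ignoring an incomplete last group. There are at most $F/2$ groups.

Require the signed sum of each group to remain unchanged, and move to a vertex of the resulting polytope. At most $F/2$ variables remain nonintegral. The live entries of an initial segment consist of whole groups and at most seven other entries, so its sum changes by at most 7. After $\lfloor\log V\rfloor+1$ rounds all variables are integral. ∎

### Taking Plans Apart

A plan has too many slots to serve as a single variable in Lemma 8, so we break it into a tree. The use of intermediate objects follows the one-cut model of Dyckhoff [5] and the containers of [9]. Doron-Arad [4] gives a related reduction to three pieces per bin. Here the tree must balance size and number of slots simultaneously.

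Give a slot of size $u$ the *mass*
$$\frac u{2\eta}+\frac1{2R}.$$
By (i), each plan has mass at most 1. Any nonempty multiset of slots can be split into one *pivot* slot and two multisets, each with at most half the total mass. To do this, list the slots and take as pivot the first one at which the cumulative mass reaches half the total.

Split each plan recursively in this way. The nonempty multisets that arise are the *nodes* of a binary tree, with the plan as its root at depth 0. A node of depth $r$ has mass at most $2^{-r}$, and hence size at most $\min(\eta,2^{1-r}\eta)$. Every slot has mass at least $1/(2R)$, so no depth exceeds $d=\lfloor\log2R\rfloor$.

Give each node $v$ its own variable $x_v$, initially equal to the multiplicity of its plan. For each depth $r$ form two lists, sorted by nonincreasing key.

- The *node list* has an entry $+x_v$ for each node $v$ of depth $r$, with the size of $v$ as key. If $r\ge1$, it also has an entry $-x_{\mathrm{parent}(v)}$ with the same key.
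- The *pivot list* has an entry $+x_v$ for each node $v$ of depth $r$, with the size of its pivot as key.

A variable occurs once for its node, once for its pivot, and at most twice for its children. There are $N^{O(1)}$ variables. Lemma 8 therefore gives integers $y_v\ge0$, with $\Delta=O(\log N)$. Below, $x_v$ denotes the value before rounding.

### Reassembling Plans

**Boxes.** Create $y_v$ *boxes* for each node $v$, with the depth and size of $v$. Each box has a compartment as large as the pivot of $v$. It also has, for each child of $v$, a compartment as large as that child. The compartment sizes sum to the size of the box.

Fix $r\ge1$ and $\tau$. Before rounding, the entries with key at least $\tau$ in the node list of depth $r$ sum to zero. So the boxes of depth $r$ and size at least $\tau$ outnumber the child compartments of size at least $\tau$ in boxes of depth $r-1$ by at most $\Delta$. Use Lemma 2 to put all but at most $\Delta$ boxes of depth $r$ into those compartments.

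**Slots.** Let $c_{r,\ell}(i)$ be the sum of $x_v$ over the nodes of depth $r$ whose pivot has capacity $2^\ell$ and index at most $i$. Create
$$\lceil c_{r,\ell}(i)\rceil-\lceil c_{r,\ell}(i-1)\rceil$$
copies of the slot $(i,2^\ell)$, and assign them depth $r$. Each slot of each old plan is the pivot of exactly one node. By (iii), the new slots of index at most $i$ therefore have capacity
$$\sum_{r,\ell}2^\ell\lceil c_{r,\ell}(i)\rceil\ge i .$$
Thus any way of grouping all the new slots into plans gives a covering family.

Fix $r$ and $\tau$. For each $\ell$, the ranks $i$ with $2^\ell s_i\ge\tau$ form an initial segment. There are at most $\lfloor\log N\rfloor+1$ values of $\ell$. So the number of new slots of depth $r$ and size at least $\tau$ is at most
$$\lfloor\log N\rfloor+1+\sum\{x_v:\ v\text{ has depth }r\text{ and a pivot of size at least }\tau\}.$$
By the guarantee for the pivot list, this exceeds the number of pivot compartments of depth $r$ and size at least $\tau$ by at most $\Delta+\lfloor\log N\rfloor+1$. Use Lemma 2 to put all but at most that many new slots of depth $r$ into these compartments.

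**Plans.** By downward induction on $r$, the slots nested inside a box of depth $r$ have total size at most that of the box. They number at most $2^{d-r+1}-1<4R\,2^{-r}$. Let the contents of each box of depth 0 form a plan. These plans satisfy (a). By (ii) and the node list of depth 0, at most $X(\tau)+1+\Delta$ of them have size at least $\tau$.

Every other slot is either unplaced or lies inside an unplaced box of positive depth. At each depth there are at most
$$\Lambda=2\Delta+\lfloor\log N\rfloor+1$$
unplaced slots and boxes of these kinds. One of depth $r$ has size at most $\min(\eta,2^{1-r}\eta)$ and accounts for at most $4R\,2^{-r}$ slots.

Make each such object of depth 0 or 1 into a separate plan. Collect the others into at most $\Lambda$ plans, each containing at most one object from each depth $r\ge2$. These last plans have size at most $\sum_{r\ge2}2^{1-r}\eta=\eta$ and at most $2R$ slots.

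All new slots have now been used, so the family covers $I$. Every plan satisfies (a), and (b) holds with $E=1+\Delta+3\Lambda=O(\log N)$. We may take $\Delta$ to depend only on $N$, by using an upper bound on the number of nodes. Every step takes polynomial time, and this completes the proof of Theorem 1. ∎
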